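# Private Sequential Optimization Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner minimizes a smooth, strongly convex function on $\mathbb R^d$ by gradient queries, while an adversary watches the query points. The minimizer is uniformly distributed on the unit cube. The rest of the function may be related to the minimizer in any way, and the adversary knows how. In one dimension, about $L\log(1/\epsilon)$ queries are known to give accuracy $\epsilon$ while holding the adversary's success probability to $1/L$. We show that for every $d\ge2$ and small $\epsilon$, the optimal number of queries is

$$L\,\kappa^{(d-1)/2}\big(\log(1/\epsilon)\big)^{1+d/2},$$

up to factors polylogarithmic in this quantity, where $\kappa\ge 2$ is the condition number. We also show that $2^{\Omega(d)}$ queries are needed on problems that take $O(\log d)$ queries without privacy. The obstruction is that a convex function can force any economical learner to write a signature of the minimizer into her own queries.

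## 1. Introduction

An optimizer that adapts its queries to past responses reveals what it has learned to anyone who sees the queries. Tsitsiklis, Xu, and Xu (2018) introduced Private Sequential Learning to measure the cost of preventing this. In its Bayesian version, a *learner* searches for a uniformly distributed scalar $v^*$ by comparisons. An *adversary*, who sees only the queries, must be unable to approximate $v^*$ with probability above $1/L$. Running $L$ translated copies of one bisection search achieves this, and Xu (2018) proved that the factor $L$ is necessary.

Tsitsiklis et al. closed by asking whether some universal procedure makes sequential decision strategies private at a modest cost. The main test case is convex optimization. Xu, Xu, and Yang (2021b) treated functions of one variable and separable functions, and left general functions of $d\ge2$ variables open.

We study that problem here. One modeling issue has to be addressed first. In binary search, $v^*$ is the entire instance, whereas a convex function also has a shape, which may be correlated with its minimizer $v^*$. In one dimension this is harmless: replicated bisection uses only signs of derivatives, so it is private under *every* prior with a uniform minimizer. We call such a strategy *universally private*. Are there efficient universally private strategies in higher dimensions? How does their cost depend on accuracy, conditioning, and dimension?

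### 1.1 Motivating Examples

*Example 1: pricing several products.* A firm tests price vectors in public surveys. A competitor with experience of the market may know how substitution effects vary with the optimal price level, without knowing that level. The geometry of the firm's search then carries information, even if the search is repeated at many price levels.

*Example 2: training with external workers.* A learner broadcasts model parameters and receives an aggregated gradient. A worker sees the broadcasts but not the aggregate. The learner can add decoy trajectories, but the worker may know better than she does what a real trajectory looks like in each region.

### 1.2 Preview of the Main Results

Let $\epsilon/2$ and $\delta/2$ be the error tolerances of the learner and the adversary.

1. For fixed $d\ge2$, we construct a universally private strategy with $L\kappa^{(d-1)/2}(\log(1/\epsilon))^{1+d/2}$ queries. For small $\epsilon$, we prove a lower bound of $L\kappa^{(d-1)/2}(\log(\delta/\epsilon))^{1+d/2}$. Both statements suppress powers of $\log(L\kappa\log(1/\epsilon))$.
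2. We prove a lower bound of $\kappa^{\Omega(d)}$, with absolute constants, that holds once $\epsilon\le c\,\delta d^{-3/2}$.
3. If the learner knows the entire prior and $\delta$ is small enough, an overhead of $2L$ suffices in every dimension.

Thus no general procedure gives universal privacy with an overhead that depends only on $L$. The overhead is unbounded in each of $1/\epsilon$, $\kappa$, and $d$.

### 1.3 Related Work

Xu, Xu, and Yang (2021a) sharpened the scalar bounds and treated noisy responses and coordinate queries in $\mathbb R^d$. The extended version of Xu (2018) considers hyperplane queries, and Sun and Zhou (2026) consider noisy twenty questions. In these models the target is the entire instance, and the complexity is linear in $\log(1/\epsilon)$.

The closest work is Xu, Xu, and Yang (2021b). For convex functions on $[0,1]$, they obtain order $L\log(\delta/\epsilon)$ under a known Dirichlet process prior. They also obtain an additive overhead in a minimax formulation, which they extend to separable functions. Our criterion strengthens the Bayesian one, and we do not study the minimax one. Tang, Ho, and Liu (2020) obtain an overhead of order $L$ in stochastic convex optimization against a restricted class of adversaries. Jain and Krishnamurthy (2023) schedule decoy queries against a specified eavesdropper. We place no restriction on the adversary's estimator.

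We use several existing ideas. The upper bound combines the replication of Tsitsiklis et al. with the Gaussian mechanism (Dwork and Roth 2014). The factor $L$ in the lower bounds comes from the proportional-sampling estimator of Xu (2018). Hiding information in nested regions is standard in oracle complexity (Nemirovski and Yudin 1983). Our adversary decodes a random code by likelihood ratios (Shannon 1957), and we analyze it with Hellinger affinities (Kakutani 1948) and a path argument in the style of Diaconis and Stroock (1991). The attack is related in spirit to subliminal channels (Simmons 1984) and fingerprinting (Bun, Ullman, and Vadhan 2014). The main new step is Lemma 7.4, which shows that a learner with few queries must leak information at every scale, however she randomizes.

### 1.4 Organization

Sections 2 and 3 define the model and private strategies. Section 4 states the results, and Section 5 examines three natural strategies. Sections 6 and 7 prove the upper and lower bounds of the main theorem, and Section 8 concludes. The appendices treat high dimension and known priors.

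## 2. The Private Sequential Optimization Model

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for an open ball, and $\log$ for the base-2 logarithm. A $C^2$ function $f:\mathbb R^d\to\mathbb R$ is *$\kappa$-conditioned* if $I\preceq\nabla^2f\preceq\kappa I$ everywhere. Let $\mathcal F_\kappa$ be the set of such functions whose minimizer $v^*$ lies in $[0,1)^d$.

### 2.1 Learner Strategy

The learner faces an unknown $f\in\mathcal F_\kappa$. At step $t$ she submits a query $q_t\in\mathbb R^d$ and receives $(f(q_t),\nabla f(q_t))$. A *strategy of length $N$* specifies $q_1,\dots,q_N$ and a final estimate $\hat x$ as measurable functions of the earlier responses and an independent real-valued seed $Y$. Queries may be repeated.

### 2.2 Information Available to the Adversary

The function is drawn from a prior $\pi$ on $\mathcal F_\kappa$. The prior is *admissible* if it makes $v^*$ uniform on $[0,1)^d$. The adversary knows $\pi$ and the strategy, and observes $\bar q=(q_1,\dots,q_N)$. It sees neither the responses nor the seed. It outputs a possibly randomized estimate $\hat x^a$.

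## 3. Private Learner Strategies

**Definition 3.1.** Fix $\epsilon,\delta>0$ and an integer $L\ge2$. A strategy is *$(\epsilon,\delta,L)$-private under $\pi$* if it meets two constraints.

1. Accuracy: $\mathbb P(|\hat x-v^*|\le\epsilon/2)=1$ for every $f\in\mathcal F_\kappa$.
2. Privacy: when $f\sim\pi$, every adversary estimator satisfies $\mathbb P(|\hat x^a-v^*|\le\delta/2)\le1/L$.

It is *universally $(\epsilon,\delta,L)$-private* if it is private under every admissible prior.

All admissible priors give the adversary the same initial knowledge of $v^*$. For a strategy whose queries depend on $f$ only through $v^*$, universal privacy coincides with the Bayesian privacy of Tsitsiklis et al.

Let $N^*$ be the least length of a universally private strategy, and let $N_\pi^*$ be the least length of a strategy private under $\pi$. Both depend on $(\epsilon,\delta,L,\kappa,d)$.

## 4. Main Results

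Throughout, we assume

$$d\ge2,\qquad \kappa\ge2,\qquad L\ge2,\qquad 2\epsilon<\delta\le\tfrac14L^{-1/d}.$$

For fixed $d$, the last restriction is necessary up to a constant, since otherwise the adversary succeeds by guessing.

**Theorem 4.1 (Query Complexity of Universal Privacy).** *Let $\Lambda=\log(L\kappa\log(1/\epsilon))$. There is a constant $C_d$, depending only on $d$, such that*

$$N^*\le C_d\,\Lambda^{d}\;L\,\kappa^{(d-1)/2}\Big(\log\frac1\epsilon\Big)^{1+d/2}.$$

*If $\log(\delta/\epsilon)\ge C_d\Lambda^6$, then also*

$$N^*\ge \frac1{C_d\,\Lambda^{3d+1}}\;L\,\kappa^{(d-1)/2}\Big(\log\frac\delta\epsilon\Big)^{1+d/2}.$$

When the lower bound applies and $\epsilon\le\delta^2$, the two bounds differ only by a constant times a power of $\Lambda$. The exponents of $L$, $\kappa$, and $\log(1/\epsilon)$ are therefore simultaneously optimal.

**Corollary 4.2.** *Fix $d,\kappa,L,\delta$. As $\epsilon\to0$,*

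$$N^*=\big(\log(1/\epsilon)\big)^{1+d/2+o(1)}.$$

In particular, universal privacy rules out a linear rate of convergence, already for well-conditioned functions in the plane. The next result applies at moderate accuracy and has no hidden dependence on $d$.

**Theorem 4.3 (Exponential Dependence on Dimension).** *There is an absolute constant $c>0$ such that, if $\epsilon\le c\,\delta d^{-3/2}$, then*

$$N^*\ge\tfrac14\max\big\{e^{cd},\,(c\kappa)^{(d-1)/4}\big\}.$$

These costs come from the learner's ignorance of the prior.

**Proposition 4.4 (Known Prior).** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If $(2\delta)^d\le1/(2L^2)$, then $N_\pi^*\le CL\sqrt\kappa\log(\kappa d/\epsilon)$ for every admissible $\pi$.*
2. *If $\epsilon\le c\delta$, then $N^*_\pi\ge cL\log(\delta/\epsilon)$ for some admissible $\pi$.*

For example, take $\kappa=L=2$, $\delta=1/8$, and $\epsilon$ a small constant times $d^{-3/2}$. Each admissible prior can then be handled with $O(\log d)$ queries. A single strategy for all of them needs $2^{\Omega(d)}$.

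## 5. Examples of Learner Strategies

**Strategy 1: Coordinatewise Replicated Bisection.** If $f$ is separable, the sign of $\partial_if(q)$ compares the $i$th coordinates of $q$ and $v^*$. The learner can run replicated bisection in each coordinate with $\lceil L^{1/d}\rceil$ copies. Her queries depend on $f$ only through $v^*$, so the rest of the prior is irrelevant. For non-separable $f$, these signs no longer give comparisons.

**Strategy 2: Replicated Gradient Descent.** The learner could partition the cube into cells and copy a gradient descent trajectory into each. But gradient descent typically approaches $v^*$ along the flattest direction of $f$, and every copy displays that direction. If the prior assigns different flat directions to different cells, the adversary can identify the true cell.

**Strategy 3: Simulated Decoys.** A learner who knows $\pi$ can produce perfect dummy queries, a familiar device in location privacy (Kido, Yanagisawa, and Satoh 2005). Accelerated gradient descent from the origin has squared error at most $(1+\kappa)(1-\kappa^{-1/2})^kd$ after $k$ queries (Nesterov 2004). It is therefore accurate with a fixed number $N_0=O(\sqrt\kappa\log(\kappa d/\epsilon))$ of queries.

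The learner draws $2L-1$ independent functions from $\pi$. She runs the method on these and on $f$, in uniformly random order. She submits every query, and computes the responses for the decoys herself.

Even given all $2L$ functions, the position of the true one is uniform. A closed ball of radius $\delta/2$ contains at most $1+D$ of their minimizers, where $D$ counts the pairs at distance at most $\delta$. Since $\mathbb ED\le2L^2(2\delta)^d$, the adversary succeeds with probability at most $(1+\mathbb ED)/(2L)\le1/L$ under the hypothesis of Proposition 4.4(1). This proves that part.

## 6. Proof of the Upper Bound: Replicated Window Strategy

In this section and the next, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

The learner will halve her error in each of $M\approx\log(1/\epsilon)$ stages by querying a grid inside a window. Her error depends on the shape of $f$, so she masks it by displacing the window at random. Masking $M$ errors requires displacements about $\sqrt M$ times larger than the errors. This accounts for the factor $M^{d/2}$.

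We first describe the grid. For $e>0$, let $a=e/(16\sqrt d)$ and

$$G(e)=\bigcup_{i=1}^d\big\{x:\ x_i\in a\mathbb Z,\ \ x_l\in(a/\sqrt\kappa)\mathbb Z\text{ for }l\ne i\big\}.$$

A ball of radius $\rho\ge e$ contains at most $C(\rho/e)^d\kappa^{(d-1)/2}$ points of $G(e)$.

**Lemma 6.1.** *Let $f\in\mathcal F_\kappa$ and $Q\supseteq G(e)\cap B(v^*,e)$. The set $\{x:\langle\nabla f(q),x-q\rangle\le0\text{ for all }q\in Q\}$ contains $v^*$ and lies in $B(v^*,e)$.*

*Proof.* The set is convex, and it contains $v^*$ because $f$ is convex. It suffices to exclude $x=v^*+eu$ for each unit vector $u$.

Some coordinate has $|u_i|\ge1/\sqrt d$, so some point $y=v^*+tu$ with $t\in[e/4,e/2]$ has $y_i\in a\mathbb Z$. Hence there is $q\in G(e)$ with $|q-y|\le e/(32\sqrt\kappa)$. It satisfies $7e/32\le|q-v^*|<e$.

Let $g=\nabla f(q)\neq0$. Then $g=A(q-v^*)$ for an averaged Hessian $I\preceq A\preceq\kappa I$. Thus $\langle g,q-v^*\rangle$ is at least both $|q-v^*|^2$ and $|g|^2/\kappa$, and hence at least their geometric mean. It follows that

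$$\langle g,y-v^*\rangle\ge|g|\Big(\frac{|q-v^*|}{\sqrt\kappa}-|q-y|\Big)\ge\frac{6e|g|}{32\sqrt\kappa}.$$

Since $x-y=\lambda(y-v^*)$ with $\lambda\ge1$, we get $\langle g,x-q\rangle\ge\langle g,y-v^*\rangle-|g||q-y|>0$. ∎

Set

$$M=\lceil\log(2\sqrt d/\epsilon)\rceil,\qquad K=\lceil(6L)^{1/d}\rceil,\qquad \Gamma=K^{-1}\mathbb Z^d,$$

$$e_j=2^{-j}\sqrt d,\qquad \sigma_j=e_{j-1}\sqrt{8M\ln(4L)},\qquad R=\sqrt d+\sqrt{2\ln(4LM)}.$$

The *Replicated Window* strategy starts with $x_0=0$. Stage $j=1,\dots,M$ has two phases.

*Phase 1: Replicated Queries.* Draw a fresh standard Gaussian vector $Z_j$, and replace it by $0$ if $|Z_j|>R$. Let $y_j=x_{j-1}+\sigma_jZ_j$. Query, in lexicographic order, all points of

$$G(e_j)\cap B(0,4\sqrt d)\cap\big(B(y_j,(R+2)\sigma_j)+\Gamma\big).\tag{1}$$

*Phase 2: Local Update.* Let $x_j$ be the point of least norm in the set of Lemma 6.1, with $Q=G(e_j)\cap B(x_{j-1},2e_{j-1})$.

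The estimate is $x_M$. The query sequence is padded to a fixed length with queries at the origin.

**Proposition 6.2.** *The Replicated Window strategy is universally $(\epsilon,\delta,L)$-private, and its length satisfies the upper bound in Theorem 4.1.*

*Proof. Accuracy.* We show by induction that $|x_j-v^*|\le e_j$. This holds for $j=0$. If it holds for $j-1$, then $B(x_{j-1},2e_{j-1})$ contains $B(v^*,e_j)$ and lies in both balls appearing in (1). So all points of $Q$ have been queried, and Lemma 6.1 gives the claim. Finally, $e_M\le\epsilon/2$. The same induction shows that the points $x_j$ depend only on $f$, and not on the noise.

*Length.* The set $B(0,4\sqrt d)\cap(B(y_j,(R+2)\sigma_j)+\Gamma)$ is covered by $CK^d$ balls of radius $(R+2)\sigma_j$. If that radius is below $1$, count the translates that meet $B(0,4\sqrt d)$. Otherwise, cover $B(0,4\sqrt d)$ directly. Each stage therefore uses at most

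$$CL\kappa^{(d-1)/2}(R\sigma_j/e_j)^d\le CL\kappa^{(d-1)/2}M^{d/2}\Lambda^d$$

queries.

*Privacy.* Fix an admissible prior and an adversary. The queries are a function of $(y_j\bmod\Gamma)_{j\le M}$. We compare the adversary's success probability in three experiments.

- In the first, $(y_j)$ is generated by the strategy.
- In the second, $y_j=x_{j-1}+\sigma_jZ_j$ with untruncated Gaussians.
- In the third, $y_j=v^*+\sigma_jZ_j$ with untruncated Gaussians.

Call these probabilities $p_1,p_2,p_3$. Gaussian concentration gives $p_1\le p_2+M\,\mathbb P(|Z_1|>R)\le p_2+1/(4L)$.

Given $f$, the last two experiments are Gaussian with the same covariance. Under the second, their log-likelihood ratio has law $\mathcal N(\zeta^2/2,\zeta^2)$, where

$$\zeta^2=\sum_j\frac{|x_{j-1}-v^*|^2}{\sigma_j^2}\le\frac1{8\ln(4L)}.$$

It exceeds $1$ with probability at most $\exp(-1/(8\zeta^2))\le1/(4L)$. Averaging over $f$ gives $p_2\le3p_3+1/(4L)$.

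In the third experiment, the observations depend on $f$ only through $v^*\bmod\Gamma$. Given this residue, $v^*$ is uniform on $K^d$ points whose mutual distances are at least $1/K>\delta$. Thus $p_3\le K^{-d}\le1/(6L)$, and $p_1\le1/L$. ∎

## 7. Proof of the Lower Bound

We build functions with many nested levels, each carrying a *mark*. The mark specifies a thin ellipsoid, and whether the apparent minimizer moves along its axis. The learner cannot tell whether it moves until she queries inside the ellipsoid. We show that her queries must then reveal a little about the mark.

The prior ties the marks to the location of $v^*$ through a random code. Over many levels, the adversary collects enough evidence to tell the true location from every decoy.

### 7.1 Local Modifications

For a unit vector $u$, define

$$A_\circ=\tfrac{3\kappa}4I,\qquad A_u=A_\circ-\big(\tfrac{3\kappa}4-\tfrac32\big)uu^\top.$$

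For $A$ of either form, let $\|x\|_A^2=x^\top Ax/\lambda_{\min}(A)$ and $E_A(y,\rho)=\{x:\|x-y\|_A<\rho\}$. For $A_\circ$ this is the ball $B(y,\rho)$. For $A_u$ it is a *needle*, with semi-axis $\rho$ along $u$ and $\rho\sqrt{2/\kappa}$ in the other directions.

We say that $f$ is *$(A,y)$-quadratic* on a set if it equals $\frac12(x-y)^\top A(x-y)$ plus a constant there.

**Lemma 7.1 (Shifting).** *There is an absolute $c_0\in(0,1/4]$ with the following property. Let $f$ be $\kappa$-conditioned and $(A,y)$-quadratic on $E_A(y,\rho)$, and let $\|s\|_A\le c_0\rho$. Then $f$ can be modified inside $E_A(y,\rho)$ so that it stays $\kappa$-conditioned and becomes $(A,y+s)$-quadratic on $E_A(y+s,\rho/4)$.*

*Proof.* Fix a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Subtract $\chi(\|x-y\|_A/\rho)\,s^\top A(x-y)$ from $f$. The result is $(A,y+s)$-quadratic on $E_A(y,\rho/2)\supseteq E_A(y+s,\rho/4)$.

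After an affine change of variables and a rescaling, the modified function is $\frac12|x|^2-\chi(|x|)\langle s',x\rangle$ on the unit ball, with $|s'|\le c_0$. The Hessian of the second term has operator norm at most an absolute constant times $|s'|$. For small $c_0$, the new Hessian thus lies between $\frac23A$ and $\frac43A$ in the original variables, and so between $I$ and $\kappa I$. ∎

**Lemma 7.2 (Reshaping).** *There is an absolute $C_0$ with the following property. Let $\{A,A'\}=\{A_\circ,A_u\}$, and let $f$ be $\kappa$-conditioned and $(A,y)$-quadratic on $B(y,\rho)$. Then $f$ can be modified inside $B(y,\rho)$ so that it stays $\kappa$-conditioned and becomes $(A',y)$-quadratic on $B(y,\rho\kappa^{-C_0})$.*

*Proof.* Take $y=0$ and $\rho=1$, and write $b=3\kappa/4$. Choose a smooth $\alpha:\mathbb R\to[3/2,b]$ that equals $u^\top Au$ on $[0,\infty)$, equals $u^\top A'u$ on $(-\infty,-C_0\ln\kappa]$, and satisfies $|\alpha'|+|\alpha''|\le\alpha/9$. To do so, let $\ln\alpha$ be a rescaled smooth step function. It changes by at most $\ln\kappa$ over an interval of length $C_0\ln\kappa$, so its first two derivatives are $O(1/C_0)$.

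On the unit ball, replace the quadratic by

$$\tfrac12b|x|^2-\tfrac12\big(b-\alpha(\ln|x|)\big)\langle u,x\rangle^2.$$

Its Hessian is $bI-(b-\alpha)uu^\top$ plus a matrix of norm at most $3(|\alpha'|+|\alpha''|)\le\alpha/3$. All its eigenvalues lie in $[2\alpha/3,4b/3]\subseteq[1,\kappa]$. ∎

**Lemma 7.3.** *Let $f,f'\in\mathcal F_\kappa$ agree outside an open ellipsoid $E$. With the same seed, the runs on $f$ and $f'$ have the same queries up to and including the first query in $E$. If the minimizers are more than $\epsilon$ apart, an accurate strategy queries $E$ almost surely.*

*Proof.* Values and gradients agree outside $E$, which gives the first statement. A run that avoids $E$ returns the same estimate for both functions, and that estimate is inaccurate for one of them. ∎

### 7.2 Marked Functions

Fix a universally private strategy of length $N=N^*$, and let $r=2\sqrt d/c_0$. Let $J$ be the least power of two with $J\ge C_*N\kappa^{C_0+1}$, where $C_*$ is a sufficiently large constant depending on $d$. Define

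$$\ell=2\log J,\qquad S=J^6,\qquad \Xi=\{0,\dots,S-1\}^d,$$

$$\mathcal V=\{J^3\}\times\{1,\dots,J^3\}^{d-1},\qquad \Theta=\mathcal V\times\{0,\dots,\ell-1\}\times\{0,1\}.$$

A *mark* is an element $\theta=(z,k,\omega)$ of $\Theta$. It consists of a direction, a scale, and a bit. With $u=z/|z|$, write

$$E(y,z,k)=E_{A_u}\big(y,\,2^k|z|/c_0\big).$$

The long semi-axis of this needle is between $4J^3$ and $\sqrt dJ^5/c_0$.

Let $h_0=1/\lceil4r/\delta\rceil$ and $h_j=h_0S^{-j}$. Let $M$ be the largest integer with $h_M\ge2\epsilon$. Let $X_j$ be $v^*$ rounded down to the grid $h_j\mathbb Z^d$, and put

$$\xi_j=(X_j-X_{j-1})/h_j\in\Xi,\qquad U_j=B(X_j,rh_j).$$

Given $v^*$ and marks $\theta_1,\dots,\theta_M$, we construct a function, starting from $\frac{3\kappa}8|x-X_0|^2$. Before level $j$, the function is $(A_\circ,X_{j-1})$-quadratic on $U_{j-1}$.

We describe level $j$ in *local coordinates*, in which $X_{j-1}=0$ and $h_j=1$. Then $U_{j-1}=B(0,rS)$ and $U_j=B(\xi_j,r)$. Write $\theta_j=(z,k,\omega)$, $u=z/|z|$, and $y=\xi_j-\omega2^kz$. Note that $|y|\le2\sqrt dS=c_0rS$.

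1. Shift by $y$ inside $B(0,rS)$. The function becomes $(A_\circ,y)$-quadratic on $B(y,S)$.
2. Reshape inside $B(y,S)$. It becomes $(A_u,y)$-quadratic on $B(y,S\kappa^{-C_0})\supseteq E(y,z,k)$.
3. Shift by $\omega2^kz$ inside $E(y,z,k)$. It becomes $(A_u,\xi_j)$-quadratic on $B(\xi_j,J^3/\sqrt\kappa)\subseteq E(y,z,k)$.
4. Reshape inside that ball. It becomes $(A_\circ,\xi_j)$-quadratic on $U_j$.

After level $M$, shift by $v^*-X_M$ inside $U_M$. The resulting function lies in $\mathcal F_\kappa$ and has minimizer $v^*$. It has two properties.

**(P1)** Outside $U_j$, it depends only on $X_j$ and $\theta_1,\dots,\theta_j$.

**(P2)** At level $j$, we have $U_j\subseteq E(y,z,k)\subseteq U_{j-1}$. Outside $E(y,z,k)$, the function depends only on $(y,z)$ and the earlier levels.

Two values of $v^*$ with the same $X_M$ can be more than $\epsilon$ apart. By (P1) and Lemma 7.3, the learner almost surely queries $U_M$. There are finitely many choices of $X_M$ and the marks, so we may discard a null set of seeds and assume that she always does.

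### 7.3 Leakage at a Single Level

Let $d_H^2(P,P')=\frac12\int(\sqrt p-\sqrt{p'})^2=1-\int\sqrt{pp'}$ be the squared Hellinger distance. It does not increase when the same map is applied to both laws.

**Lemma 7.4.** *For $x\in\Xi$ and $\theta\in\Theta$, let $P_{x,\theta}$ be a law on sequences of at most $N$ points of $\mathbb R^d$. Assume the following.*

(a) *Under $P_{x,\theta}$, the final point lies in $B(x,r)$.*

(b) *If $y$ and $y+2^kz$ lie in $\Xi$, then $P_{y,(z,k,0)}$ and $P_{y+2^kz,(z,k,1)}$ can be coupled so that both sequences enter $E(y,z,k)$ and agree up to and including the first entry.*

*Let $x$ and $\theta$ be independent and uniform. Put $P_x=\mathbb E_\theta P_{x,\theta}$ and $H=\mathbb E\,d_H^2(P_{x,\theta},P_x)$. Let $n$ be the expected number of non-final points in $B(x,S)$ under $P_x$, averaged over $x$. Then*

$$H\ge c\,\ell^{-4}\big(1+n\kappa^{-(d-1)/2}\big)^{-2/d}.$$

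The idea is as follows. If $H$ is small, moving the target along a needle that contains no query hardly changes the likelihood of the queries. In dimension at least two, a random ray passes between the queries, so such moves can be chained. They carry the target far from every query, which contradicts (a).

*Proof.* For $x\in\Xi$, *truncate* a sequence just after its first point in $B(x,J^4)$. Call the result $\tau$, with $\tau=\bot$ if there is no such point. Let $Q(\tau)$ be the set of non-final points of $\tau$. All of them are at distance at least $J^4$ from $x$. Let $\lambda_x$ dominate the truncations at $x$ of the finitely many laws $P_{y,\theta}$.

Let $\Xi'$ consist of the $x\in\Xi$ whose coordinates are all less than $S-J^5$. For $x\in\Xi'$, $z\in\mathcal V$, and integers $0\le t\le J^2$, we have $x+tz\in\Xi$. Let $p_t=p_t(x,z,\tau)$ be the $\lambda_x$-density of the truncation at $x$ of $P_{x+tz}$. The density $p_0$ is defined for all $x\in\Xi$ and does not depend on $z$. Below, $\int$ denotes integration against $\lambda_x(d\tau)$, followed by averaging over uniform $x\in\Xi$ and $z\in\mathcal V$.

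For $0\le k\le i<\ell$, let $\mathcal D_{i,k}$ be the partition of $[2^i,2^{i+1}]$ into intervals of length $2^k$. Give each of them the *weight* $g(I)=2^{i-k}=|\mathcal D_{i,k}|$. Include also $[0,1]$, with weight $1$.

Given $(x,z,\tau)$ with $\tau\ne\bot$, call $I=[t,t+2^k]$ *free* if $E(x+tz,z,k)$ contains no point of $Q(\tau)$, and *blocked* otherwise. Put $\Delta_I=\sqrt{p_{t+2^k}}-\sqrt{p_t}$. We will prove three claims.

**Claim 7.5.** $\displaystyle\int\mathbf 1\{x\in\Xi',\tau\ne\bot\}\sum_{I\text{ free}}\frac{\Delta_I^2}{g(I)}\le16\ell^2H.$

**Claim 7.6.** *There is a set $\mathcal G\subseteq\{x\in\Xi',\tau\ne\bot\}$ with $\int_{\mathcal G}p_0\ge5/8$, on which $[0,J^2]$ can be tiled by free intervals of total weight at most $R_0=C\ell^2(1+n\kappa^{-(d-1)/2})^{2/d}$.*

**Claim 7.7.** $\int_{\mathcal G}p_{J^2}\le1/8$.

These claims imply the lemma. On $\mathcal G$, telescoping along the tiling and applying Cauchy–Schwarz gives

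$$\big(\sqrt{p_{J^2}}-\sqrt{p_0}\big)^2\le R_0\sum_{I\text{ free}}\Delta_I^2/g(I).$$

Integrating over $\mathcal G$ and using the triangle inequality in $L^2$, we obtain $(\sqrt{5/8}-\sqrt{1/8})^2\le16R_0\ell^2H$.

*Proof of Claim 7.5.* Fix $x\in\Xi'$, $z$, and $I=[t,t+2^k]$. Let $y=x+tz$ and $y'=y+2^kz$.

Use the coupling in (b). Suppose that one sequence truncates to some $\tau\ne\bot$ for which $I$ is free. Then it does not enter $E(y,z,k)$ before the last point of $\tau$, so the other sequence also truncates to $\tau$. The truncations of $P_{y,(z,k,0)}$ and $P_{y',(z,k,1)}$ therefore have equal densities almost everywhere on $\{\tau\ne\bot,\ I\text{ free}\}$. Comparing $p_t$ and $p_{t+2^k}$ with this common density gives

$$\int_{\tau\ne\bot,\ I\text{ free}}\Delta_I^2\,d\lambda_x\le4d_H^2(P_{y,(z,k,0)},P_y)+4d_H^2(P_{y',(z,k,1)},P_{y'}),$$

where this integral is over $\tau$ alone.

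Let $H_\theta=\mathbb E_x\,d_H^2(P_{x,\theta},P_x)$. The maps $x\mapsto y$ and $x\mapsto y'$ are injective. Summing over $x\in\Xi'$ and dividing by $|\Xi|$ therefore bounds the right side by $4(H_{(z,k,0)}+H_{(z,k,1)})$.

For each $k$, the sum of $1/g(I)$ over intervals of length $2^k$ is at most $\ell+1$. The total is thus at most $4(\ell+1)\,\mathbb E_z\sum_{k,\omega}H_{(z,k,\omega)}=8\ell(\ell+1)H$.

*Proof of Claim 7.6.* The $J^{3(d-1)}$ unit vectors $z/|z|$ are $cJ^{-3}$-separated. If the line $x+\mathbb Rz$ passes within $w$ of a point $q\ne x$, then $z/|z|$ lies in one of two spherical caps of radius $Cw/|q-x|$. Hence

$$\mathbb P_z\big(\operatorname{dist}(q,x+\mathbb Rz)\le w\big)\le C\Big(\frac w{|q-x|}+J^{-3}\Big)^{d-1}.\tag{2}$$

We work under the probability law with density $p_0$. Under this law, $z$ is independent of $(x,\tau)$, and $\tau\ne\bot$ by (a). Also, $\mathbb P(x\notin\Xi')\le d/J\le1/8$.

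A point of $Q(\tau)$ that blocks a unit interval is within $CJ^3$ of the line and at least $J^4$ from $x$. By (2), and since $d\ge2$, some unit interval is blocked with probability at most $CN/J\le1/8$.

Next fix $(x,\tau)$, and let $\nu=|Q(\tau)\cap B(x,S)|\,\kappa^{-(d-1)/2}$. All the needles under consideration lie in $B(x,S)$. Let $\beta_{i,k}$ count the blocked intervals of $\mathcal D_{i,k}$, and write $g=2^{i-k}$. Always $\beta_{i,k}\le g$.

Suppose that $g\ge2/c_0$. A point that blocks an interval of $\mathcal D_{i,k}$ is then at least $2^iJ^3/2$ from $x$, and within $C2^kJ^3/\sqrt\kappa$ of the line. It blocks at most $2/c_0+1$ of these intervals. Since $g\sqrt\kappa\le J^3$, inequality (2) gives $\mathbb E_z\beta_{i,k}\le C\nu g^{1-d}$.

For $d\ge2$ we have $\min\{g^2,\nu g^{2-d}\}\le\nu^{2/d}$, as one sees by comparing $g^d$ with $\nu$. Consequently, for all $i$ and $k$,

$$2^{i-k}\,\mathbb E_z\beta_{i,k}\le C(1+\nu)^{2/d}.\tag{3}$$

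If no unit interval is blocked, the maximal free intervals tile $[0,J^2]$. Each is either one of the $\ell+1$ top-level intervals or a child of a blocked interval. Their total weight is therefore at most

$$\ell+1+4\sum_{i,k}2^{i-k}\beta_{i,k}.$$

By (3) and Jensen's inequality, this expression has mean at most $C\ell^2(1+n\kappa^{-(d-1)/2})^{2/d}$. Let $R_0$ be eight times that bound, so that the expression exceeds $R_0$ with probability at most $1/8$. Let $\mathcal G$ be the part of $\{\tau\ne\bot\}$ outside the three exceptional events.

*Proof of Claim 7.7.* Put $x'=x+J^2z$. The event $\tau\ne\bot$ requires a point $q$ of the sequence with $|q-x'+J^2z|<J^4$. For fixed $q$ and $x'$, at most a fraction $((2J^2+1)/J^3)^{d-1}\le3/J$ of the $z\in\mathcal V$ satisfy this. The map $(x,z)\mapsto(x',z)$ is injective, and $P_{x'}$ does not depend on $z$. Therefore $\int_{\mathcal G}p_{J^2}\le3N/J\le1/8$. ∎

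### 7.4 Completing the Proof of the Lower Bound

A *code* assigns a word in $\Theta^M$ to each point of $h_M\mathbb Z^d\cap[0,1)^d$. Every code defines an admissible prior: draw $v^*$ uniformly, and use the word of $X_M$ as the marks.

Choose the code at random, with independent uniform words. Privacy holds for each code. So an adversary who is given the random code succeeds with probability at most $1/L$. In this experiment, $X_0,\xi_1,\theta_1,\dots,\xi_M,\theta_M,Y$ are independent, and all but $Y$ are uniform.

**Step 1: Each level leaks.** Let $t_j$ be the index of the first query in $U_j$. Define

$$T_j=(q_{t_{j-1}},\dots,q_{t_j}),\qquad \mathcal H_j=(X_j,\theta_1,\dots,\theta_j,q_1,\dots,q_{t_j}).$$

By (P1) and Lemma 7.3, $\mathcal H_j$ is a function of $X_j,\theta_1,\dots,\theta_j$, and $Y$. Given $\mathcal H_{j-1}$, the pair $(\xi_j,\theta_j)$ is thus uniform and independent of $Y$.

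Let $P^j_{x,\theta}$ be the law of $T_j$, in local coordinates, given $\mathcal H_{j-1}$ and $(\xi_j,\theta_j)=(x,\theta)$. Condition (a) of Lemma 7.4 holds by the definition of $t_j$. For (b), use the same seed in both runs, drawn from its conditional law. By (P2), the two functions agree outside $E(y,z,k)$, and the first query in this needle belongs to $T_j$ in both runs. Lemma 7.3 gives the required coupling.

Write $H_j$ and $n_j$ for the quantities of Lemma 7.4. They are functions of $\mathcal H_{j-1}$, and

$$H_j\ge c\,\ell^{-4}\big(1+n_j\kappa^{-(d-1)/2}\big)^{-2/d}.\tag{4}$$

**Step 2: Few queries lie near the minimizer.** The queries counted by $n_j$ have indices in the disjoint ranges $[t_{j-1},t_j)$. They lie in $U_0$, and hence within $\delta/2$ of $v^*$. Privacy against the adversary who outputs a uniformly chosen query gives $\mathbb E\sum_jn_j\le N/L$.

With probability at least $7/8$, therefore, $\sum_jn_j\le8N/L$. On this event, (4) and convexity give

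$$\sum_jH_j\ge H_*:=\frac{cM}{\ell^4(1+8\bar\nu)^{2/d}},\qquad\text{where }\ \bar\nu=\frac N{LM\kappa^{(d-1)/2}}.\tag{5}$$

**Step 3: The adversary decodes.** Call a point $x\in h_M\mathbb Z^d\cap[0,1)^d$ a *candidate* if $B(x,rh_M)$ contains a query. There are at most $N_1=(2r+1)^dN$ candidates, and $X_M$ is one of them. Define

$$W=\prod_{j=1}^MW_j,\qquad W_j=\frac{dP^j_{\xi_j,\theta_j}}{dP^j_{\xi_j}}(T_j).$$

Choose jointly measurable versions of these derivatives whose average over $\theta_j$ is $1$ everywhere. This is possible because $P^j_x$ is the average of the $P^j_{x,\theta}$: on the exceptional null set, put all the derivatives equal to $1$.

A query sequence, a candidate, and a word determine all the arguments of $W$, including the histories. The adversary computes $W$ for each candidate, treating that candidate as $X_M$ and using its code word. It outputs a candidate with the highest score.

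Given $v^*$, the true word, and $Y$, the query sequence is fixed, and the other words remain uniform. The factor $W_j$ does not depend on $\theta_{j+1},\dots,\theta_M$. Averaging over $\theta_M,\dots,\theta_1$ in turn shows that each false candidate has mean score $1$. With probability at least $7/8$, all false scores are therefore below $8N_1$.

For the true candidate,

$$\mathbb E\big[W_j^{-1/2}\mid\mathcal H_{j-1}\big]=1-H_j\le e^{-H_j}.$$

Iterating gives $\mathbb E[W^{-1/2}\exp(\sum_jH_j)]\le1$. With probability at least $7/8$, the true score is thus at least $\exp(2\sum_jH_j)/64$.

If $e^{2H_*}\ge512N_1$, these two events and (5) make the adversary output $X_M$ with probability at least $5/8$. Since $|X_M-v^*|\le\delta/2$ and $5/8>1/L$, this contradicts privacy. Hence

$$H_*\le\tfrac12\ln(512N_1)\le C\ell.\tag{6}$$

**Step 4: Counting.** The upper bound on $N=N^*$ gives $\ell\le C\Lambda$. Let $m=\log(\delta/\epsilon)\ge C_d\Lambda^6$. Since $\log S=3\ell$, we have $M\ge cm/\Lambda$. By (5) and (6),

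$$(1+8\bar\nu)^{2/d}\ge cM/\ell^5\ge cm/\Lambda^6.$$

For large $C_d$ the right side is at least $2$, so $\bar\nu\ge c(m/\Lambda^6)^{d/2}$. Therefore

$$N=LM\kappa^{(d-1)/2}\bar\nu\ge c\,L\,\kappa^{(d-1)/2}\,m^{1+d/2}\,\Lambda^{-(3d+1)}.$$

This completes the proof of Theorem 4.1. ∎

## 8. Conclusions and Future Work

In one dimension, a learner can find a minimizer without her queries depending on the shape of the function. In two or more dimensions, economical searches reveal the shape, and the shape can identify the minimizer. We have determined the resulting cost up to polylogarithmic factors in every fixed dimension, and shown that it grows at least exponentially with the dimension. Efficient private optimization therefore requires an assumption beyond uniformity of the minimizer, such as separability or the ability to sample the prior.

Several questions remain. The powers of $\Lambda$ in Theorem 4.1 do not match, and we have not determined the growth rate in $d$. Our lower bounds use priors with long descriptions, so it would be useful to know the cost when the prior belongs to a small known family. The complexity with noisy gradients is also open.

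## Appendix A. Proof of Theorem 4.3

Partition the cube into cells of side $h=1/\lceil2\sqrt d/\delta\rceil$. Each has diameter at most $\delta/2$. Put $\rho=h/(100d)$ and $\gamma=c_0/100$. For a small absolute $c$, the hypothesis gives $\epsilon<c_0\gamma\rho$.

Assign an independent uniform unit vector to each cell, and give these vectors to the adversary. Draw $v^*$ uniformly, and let $u$ be the vector of its cell. Draw $t$ uniformly from $[50\gamma\rho,100\gamma\rho]$, and put $y=v^*-tu$.

Take $A=A_\circ$ in Case 1 and $A=A_u$ in Case 2. Obtain $f$ from $\frac12(x-y)^\top A(x-y)$ by shifting by $tu$ inside $E=E_A(y,\rho)$, using Lemma 7.1. Every assignment of vectors gives an admissible prior.

With probability at least $1-6d\rho/h=0.94$, the ball $B(v^*,3\rho)$ lies in a single cell. Call this event $\mathcal I$. On $\mathcal I$, a further shift inside $E_A(v^*,\gamma\rho)$ could move the minimizer by $c_0\gamma\rho>\epsilon$ within that cell. By Lemma 7.3, there is almost surely a query $q'\in E_A(v^*,\gamma\rho)\subseteq E$. Let $q$ be the first query in $E$. Both lie in the cell of $v^*$.

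The point $q$ is also the first query in $E$ of the run on the unmodified quadratic. So it is a function of $(y,Y)$ in Case 1, and of $(y,u,Y)$ in Case 2. On $\mathcal I$, the point $y$ lies in the cube. By changing variables from $v^*$ to $y$, we may bound the probability of any event contained in $\mathcal I$ by treating $y$ as uniform on the cube and independent of $(u,t,Y)$.

*Case 1.* Say that an ordered pair of distinct queries in a cell *matches* if the cosine between their difference and the cell's vector is at least $12\gamma$. For a fixed unit vector $w$ and a uniform unit vector $u$, we have $\mathbb P(\langle u,w\rangle\ge s)\le e^{-ds^2/2}$ (Ball 1997). A fixed pair thus matches with probability at most $p=e^{-72\gamma^2d}$.

The same inequality shows that, on $\mathcal I$, we have $\langle y-q,u\rangle\ge-25\gamma\rho$ except with probability at most $p$. In that case $\langle q'-q,u\rangle\ge24\gamma\rho$ and $|q'-q|\le2\rho$. Hence $(q,q')$ matches.

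*Case 2.* Say that a pair matches if the sine of the same angle is at most $s=3/(\gamma\sqrt\kappa)$. For a fixed pair, the squared sine has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. A fixed pair thus matches with probability at most $p=s^{d-1}$.

Since $q$ does not depend on $t$, on $\mathcal I$ we have $|v^*-q|\ge2\gamma\rho$ except with probability at most $0.08$. In that case $|q'-q|\ge\gamma\rho$. Both points lie within $\rho\sqrt{2/\kappa}$ of the axis $y+\mathbb Ru$. Hence $(q,q')$ matches.

In either case, suppose that $N^2p<1/16$. Given the true cell, the vectors of the other cells are independent of the queries. So some false cell contains a matching pair with probability at most $N^2p$. The adversary who outputs a point of a cell containing a matching pair succeeds with probability at least $0.94-0.08-1/16>1/2$, which contradicts privacy. Hence $N\ge\frac14p^{-1/2}$ in both cases. ∎

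## Appendix B. Proof of Proposition 4.4(2)

Let $r=1/c_0$, $S=\lceil4r+2\rceil$, and $h_j=S^{-j}/\lceil4r/\delta\rceil$. Let $M$ be the largest integer with $h_M\ge2\epsilon$. When $\epsilon/\delta$ is small, $M$ is at least an absolute constant times $\log(\delta/\epsilon)$.

Draw $v^*$ uniformly. Let $X_j$ be $v^*$ with its first coordinate rounded down to a multiple of $h_j$, and let $U_j=B(X_j,rh_j)$. Start from $\frac{3\kappa}8|x-X_0|^2$. For $j=1,\dots,M$, use Lemma 7.1 to shift from $X_{j-1}$ to $X_j$ inside $U_{j-1}$. Finally, shift to $v^*$ inside $U_M$. This defines an admissible prior. By Lemma 7.3, an accurate learner enters all these nested balls.

Her first query in $U_{j-1}$ is a function of $X_{j-1}$ and $Y$. It lies in at most $2r+1\le S/2$ of the $S$ equally likely balls $U_j$. It therefore lies in $U_{j-1}\setminus U_j$ with probability at least $1/2$.

The expected number of queries in $U_0$ is thus at least $M/2$, and all of them are within $\delta/2$ of $v^*$. Privacy against the adversary who outputs a uniformly chosen query gives $N\ge LM/2$. ∎
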